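# SplitBoN: The Optimal Cost of Exact Early Exit for Exponential-Noise Best-of-$n$

Claude

*Autonomous unpublished manuscript*

## Abstract

ExpBoN (Liu, Wan, and Gündüz 2026) can stop scoring candidates early without changing its output distribution. In its main application a score takes two model calls, and both are made for every candidate examined. We ask how much of this computation exact sampling requires, and prove a lower bound that holds on every instance and for every adaptive black-box sampler. With one scorer, the existing early exit is exactly optimal. With two scorers, the optimal cost per candidate is an explicit integral of two quantile functions. It is attained by SplitBoN, which gives each scorer its own exponential noise and lets the noises determine the order of the calls. With $k$ independent scorers, SplitBoN is within a factor $4$ of optimal. In contrast, the best delayed-acceptance cascade can lose a factor asymptotic to $k/4$, which we determine exactly for every $k$. For dependent scorers at equal prices, the worst-case loss of split noise is $\sqrt k$ up to logarithmic factors.

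## 1 Introduction

Best-of-$n$ methods align a language model at inference time by drawing several responses and selecting one according to a score. Soft Best-of-$n$ (Verdun et al. 2025) approaches the reward-tilted distribution at a polynomial rate. Liu, Wan, and Gündüz (2026) showed that selection with exponential noise, called ExpBoN, converges geometrically. They also showed that scoring can stop at the first candidate whose noisy score crosses a known ceiling. This early exit produces the savings of ExpGSI, their version of guided speculative inference (Geuter, Mroueh, and Alvarez-Melis 2025).

The required *number of candidates* is well understood. Block and Polyanskiy (2023) characterized it for approximate sampling. Shin, Pang, and Jun (2026) studied the ExpBoN rule under the name uniform race and proved it minimax optimal under a bounded density ratio; see also Kurennoy, Yarullin, and Reid (2026). Goc and Flamich (2024) showed that the expected number of candidates examined by an exact sampler is at least the largest target-to-proposal density ratio.

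These results treat a score as a single evaluation. In ExpGSI, it is the sum of a reward-model output and a base-model likelihood term. With a reward ensemble (Coste et al. 2024), it has many terms. The standard ways to exploit such structure are delayed acceptance (Christen and Fox 2005; Banterle et al. 2019) and early rejection (Solonen et al. 2012). We know of no earlier lower bound that compares these methods with all exact samplers.

Our contributions are the following.

- We reduce every exact sampler to a randomized procedure acting on one candidate. This gives an instance-wise lower bound for every $n\ge2$, which is tight for the tilted target.
- We solve the two-scorer case in closed form, for arbitrary prices and dependence. This determines how far the scoring cost of ExpGSI can be reduced, up to a term exponentially small in $n$.
- For $k$ scorers, we determine how much delayed acceptance can lose, and we show when split noise avoids that loss.

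## 2 Early Exit with Split Exponential Noise

A response has score $s_1+\dots+s_k$, with the temperature absorbed into the terms. Evaluating $s_j$ costs $c_j>0$, and $c:=\sum_jc_j$. Each $s_j$ has a known ceiling $U_j$ and no known floor. We represent a response by its factors and its weight,
$$x_j:=e^{s_j-U_j}\in(0,1],\qquad w(x):=\prod_{j=1}^kx_j .$$

An *instance* is a finitely supported distribution $P$ on $(0,1]^k$. For candidates $X^1,\dots,X^n$ drawn i.i.d. from $P$, ExpBoN returns the maximizer of $\log w(X^i)+E_i$, where the $E_i\sim\mathrm{Exp}(1)$ are independent. Denote its law by $\widetilde P_n$, and put
$$Z:=\mathbb E_P[w(X)],\qquad \rho:=1-Z,\qquad N_n:=\frac{1-\rho^n}{Z}.$$
We allow $n=\infty$. Then $\widetilde P_\infty$ is the tilted target $P^\star(x):=P(x)w(x)/Z$, and $\rho^n$ and $n\rho^n$ are read as zero.

A *sampler* has private randomness and an unlimited supply of i.i.d. candidates. At each step it either pays $c_j$ to read factor $j$ of some candidate, or returns a candidate. It learns about candidates only through these queries, and may interleave and revisit them freely.

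A sampler is *$n$-exact* if, on every instance, it halts almost surely with output law $\widetilde P_n$. Let $\mathrm{OPT}_n(P)$ be the infimum of the expected cost on $P$ over all $n$-exact samplers. A competitor may therefore be tuned to $P$, provided that it remains correct on other instances.

Early exit needs a test that accepts $x$ with probability $w(x)$. We compare three kinds. Each accepts a candidate that has been read completely without being discarded.

1. A **cascade** (delayed acceptance) reads a factor $x_j$, continues with probability $x_j$ using a fresh coin, and repeats.
2. A **shared-noise rule** (early rejection) draws one uniform threshold. It discards the candidate once the product of the factors read falls below that threshold.
3. A **split-noise rule** draws independent uniform thresholds $\xi_1,\dots,\xi_k$. It discards the candidate once it reads a factor $x_j<\xi_j$.

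The order may adapt to the values read, and in the last two cases also to the thresholds. Let $C_{\rm casc}(P)$, $C_{\rm shared}(P)$ and $C_{\rm split}(P)$ be the infimal expected costs per candidate in the three classes.

Our sampler uses a split-noise rule with a simple order. Write $F_j(\xi):=P(X_j<\xi)$.

> **Split-Noise Best-of-$n$ (SplitBoN)**
>
> For $i=1,\dots,n$:
>
> 1. Draw fresh independent $E_1,\dots,E_k\sim\mathrm{Exp}(1)$, and set $\xi_j=e^{-E_j}$.
> 2. Call the scorers on $X^i$ in increasing order of $c_j/F_j(\xi_j)\in(0,\infty]$.
> 3. Discard $X^i$ as soon as $s_j+E_j<U_j$. If this never happens, return $X^i$.
>
> If all $n$ candidates are discarded, read their remaining factors. Draw independent $\zeta_i\sim\mathrm{Unif}(w(X^i),1)$ and return the maximizer of $w(X^i)/\zeta_i$.

Let $S(P)$ be the expected cost of Steps 1–3 on one candidate.

The ingredients are classical. One coin per factor is used in delayed acceptance, and the cost-to-failure ratio is the least-cost testing order of Mitten (1960). Clock Monte Carlo (Michel, Tan, and Deng 2019) also consults its randomness first, in order to skip factors with known floors. Here the noises choose the order, and our contribution is to determine what this gains and when it is optimal.

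## 3 Theoretic Guarantees

All proofs are in the appendices.

### 3.1 Exactness and a Lower Bound for All Samplers

**Proposition 3.1.** *SplitBoN is $n$-exact whichever functions $F_j$ are used to choose the order. With the true marginals, its expected cost is at most*
$$\min\{N_nc,\;N_nS(P)+n\rho^nc\}.$$

To state the lower bound, consider deterministic decision trees that read some factors of one candidate and then stop. A *screen* is a finite measure $\Pi$ on such trees satisfying
$$p_\Pi(y):=\Pi\{\tau:\tau\text{ reads all }k\text{ factors of }y\}\ \ge\ w(y)\qquad\text{for all }y\in(0,1]^k. \tag{1}$$
Its total mass need not be one. Define
$$c_\Pi(x):=\int\mathrm{cost}(\tau,x)\,d\Pi(\tau),\qquad V(P):=\inf_\Pi\mathbb E_P[c_\Pi(X)].$$
Each test in Section 2 gives a screen of mass one, so its cost is at least $V(P)$.

**Theorem 3.2 (Instance-Wise Lower Bound).** *For every instance $P$ and every $2\le n\le\infty$,*
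$$\mathrm{OPT}_n(P)\ \ge\ N_nV(P).$$
*Equality holds when $n=\infty$.*

For $k=1$ we have $V(P)=c$, and hence $\mathrm{OPT}_n(P)=N_nc$. The early exit of Liu, Wan, and Gündüz, run one candidate at a time, is thus exactly optimal on every single-scorer instance.

Compared with Goc and Flamich (2024), Theorem 3.2 prices partial evaluations and covers the finite-$n$ law. It also accounts for factor vectors that never occur under $P$, since an exact sampler must be prepared for them.

### 3.2 The Exact Cost for Two Scorers

Let $Q_j$ be the quantile function of $X_j$ on $(0,1]$, extended by $Q_j(t):=1$ for $t>1$.

**Theorem 3.3 (Two Scorers).** *For $k=2$, arbitrary prices and every instance $P$,*
$$V(P)=S(P)=\int_0^{c_1+c_2}Q_1\!\left(\frac t{c_2}\right)Q_2\!\left(\frac t{c_1}\right)dt. \tag{2}$$
*If the order uses empirical marginals from $m$ independent calibration candidates, the expected cost per candidate is at most $V(P)+c/(2\sqrt m)$.*

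Thus SplitBoN is an optimal exact sampler for the tilted target on every two-scorer instance. Formula (2) depends only on the marginals, so knowing how the scorers are correlated gives no further saving. The proof identifies (1) with the dual constraint of a one-dimensional optimal transport problem.

For unit prices and equal marginals, the rule is to call the scorer with the smaller noise first. The cost per candidate is then $1+\mathbb E[X_1^2]$. It is $1+\mathbb E[X_1]$ for the best cascade and $2$ for full evaluation.

### 3.3 Many Scorers

**Theorem 3.4 (Independent Scorers).** *If the factors are independent under $P$, then $S(P)\le4V(P)$ for every $k$ and all prices.*

Neither standard method has such a guarantee. Define
$$v_1:=1,\qquad v_k:=v_{k-1}-v_{k-1}^2/4 .$$
Since $1/v_k=1/v_{k-1}+1/(4-v_{k-1})$, the sequence $1/v_k$ begins $1,\frac43,\frac{64}{39}$ and equals $k/4+O(\log k)$.

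**Theorem 3.5 (The Loss of Delayed Acceptance).** *Taking suprema over all prices and all instances with $k$ independent factors,*
$$\sup\frac{C_{\rm casc}(P)}{V(P)}=\frac1{v_k},\qquad \sup\frac{C_{\rm shared}(P)}{V(P)}\ge\frac1{2v_k}.$$
*Both statements remain true with $S(P)$ in place of $V(P)$. Under arbitrary dependence, $C_{\rm casc}(P)\le\frac{k+1}2V(P)$.*

The coins of a cascade and of a split-noise rule have the same distribution. Looking at them before choosing the order can therefore save a factor linear in $k$.

With dependent factors, one scorer may reveal which other scorer should be called. This limits split noise as well.

**Theorem 3.6 (Dependent Scorers).** *For unit prices, $k\ge2$ and every instance,*
$$C_{\rm split}(P)\le\big(2\sqrt{k\ln k}+2\big)V(P).$$
*As $k\to\infty$ through perfect squares, there are instances with*
$$V(P)\le3,\qquad C_{\rm split}(P)\ge(1-o(1))\frac{\sqrt k}{6\ln k}.$$

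The worst-case ratios to the optimum $V(P)$ are summarized below. The two-scorer cascade entry allows dependence, because both costs then depend only on the marginals.

| | Two scorers | $k$ independent scorers | $k$ arbitrary scorers |
|---|---|---|---|
| Best cascade | $4/3$ | $1/v_k\sim k/4$ | between $1/v_k$ and $(k+1)/2$ |
| Best split-noise rule | $1$ | at most $4$ | $\widetilde\Theta(\sqrt k)$ at equal prices |

**Numerical Example.** Take the example used by Liu, Wan, and Gündüz, with probabilities $(0.75,0.20,0.05)$, rewards $(0.016,0.164,0.820)$ and temperature $0.5$. Suppose the reward is the average of two unit-price models, each with ceiling $0.820$, which happen to agree. Then $Z=0.2541$ and $\mathbb E[X_1]=0.4894$. One sample from $P^\star$ takes an expected $7.87$ calls with full evaluation, $5.86$ with the best cascade, and $4.94$ with SplitBoN. No exact sampler does better than SplitBoN.

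## 4 SplitBoN with GSI

At a fixed reasoning state, ExpGSI applies ExpBoN to the score $\beta r+\min\{d,C\}$. Here $r\le R$ is the reward and $d$ is the base-to-draft log-likelihood ratio. This is our model with
$$x_1=e^{\beta(r-R)},\qquad x_2=e^{\min\{d,C\}-C},$$
where $c_1$ and $c_2$ are the prices of a reward-model call and a base-model call.

ExpGSI makes both calls for each candidate it examines. Its expected scoring cost is therefore at least $N_nc$, and a scan of one candidate at a time attains this value. Combining Proposition 3.1 with Theorems 3.2 and 3.3 gives the remaining room for improvement.

**Corollary 4.1.** *With $V(P)$ given by (2), for every $n\ge2$,*
$$N_nV(P)\ \le\ \mathrm{OPT}_n(P)\ \le\ N_nV(P)+n\rho^nc .$$
*SplitBoN meets the upper bound using only $n$ drafts, and its expected cost never exceeds $N_nc$.*

At most a fraction $1-V(P)/c$ of the sequential scoring cost can be removed, and SplitBoN approaches that fraction exponentially fast in $n$. The selected candidate is always fully scored, so the subsequent GSI gate applies unchanged. Errors in the calibrated marginals affect only the cost.

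## 5 Conclusion and Future Work

The early exit of ExpBoN is optimal when a score takes one call. When a score takes two calls, splitting the noise gives the optimal cost per candidate. For many scorers, splitting can improve on delayed acceptance by a linear factor.

Our results concern total scoring cost, and we report no LLM experiments. The model does not charge for latency. It also excludes savings from known floors, repeated strings, or predicting scores from the text. Open questions include the best constant in Theorem 3.4 and the exact two-scorer cost when $n\rho^n$ is not small.

## Appendices

### A Proofs for Section 3.1

#### Proof of Proposition 3.1

We follow the early-exit argument of Liu, Wan, and Gündüz. ExpBoN maximizes $w(X^i)/\zeta_i$ for independent uniform $\zeta_i$. Call $i$ a hit if $\zeta_i\le w(X^i)$.

Given a nonempty set of hits, the corresponding candidates are i.i.d. from $P^\star$. Their ratios $\zeta_i/w(X^i)$ are i.i.d. uniform and independent of the candidates. Hence both the winner and the first hit have law $P^\star$. In particular,
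$$\widetilde P_n(y)\ge(1-\rho^n)P^\star(y)=N_nw(y)P(y). \tag{3}$$
Given the candidates and no hit, the $\zeta_i$ are independent and uniform on $(w(X^i),1)$.

Whatever the order, SplitBoN accepts $x$ exactly when $\xi_j\le x_j$ for all $j$, which has probability $w(x)$. Its candidates and acceptance indicators therefore have the same joint law as the candidates and hit indicators above. This proves exactness.

Candidate $i$ is reached with probability $\rho^{i-1}$, independently of its factors and noises. The loop thus examines $N_n$ candidates and costs $N_nS(P)$ in expectation. The final step has probability $\rho^n$ and costs at most $nc$. No examined candidate costs more than $c$ in total, which gives the other bound. ∎

#### Proof of Theorem 3.2

**Achievability for $n=\infty$.** Let $\Pi$ be a screen of mass $M$. Run an independent tree from $\Pi/M$ on each successive candidate $x$. If it reads every factor, accept with probability $w(x)/p_\Pi(x)$. The overall acceptance probability is $w(x)/M$, so the sampler is exact on every instance. It examines $M/Z$ candidates on average, at mean cost $\mathbb E_P[c_\Pi]/M$ each. Take the infimum over $\Pi$.

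**Constructing a screen from a sampler.** Fix an $n$-exact sampler with finite expected cost on $P$. We may assume that it never repeats a query. Say that it *touches* a candidate when it queries or returns it. Untouched candidates are i.i.d., so after relabeling, candidates are first touched in the order $1,2,\dots$. The number $N$ touched under $P$ satisfies $\mathbb EN<\infty$, since all prices are positive.

Fix the random seed and a sequence $X^1,X^2,\dots$ drawn from $P$. Let $R_i(y)$ be the run in which $X^i$ is replaced by $y$. As $y$ varies, the queries made to candidate $i$ form a decision tree $\tau_i$. This tree stops after the last such query, whether or not the run halts.

The pair $(\mathbf 1\{i\le N\},\tau_i)$ does not depend on $X^i$. Hence the finite measure
$$\Pi_0:=\sum_i\Pr(i\le N,\ \tau_i\in\cdot\,)$$
has $\mathbb E_P[c_{\Pi_0}]$ equal to the sampler's expected cost.

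Call a partial assignment of factors *possible* if it extends to a support point of $P$. Modify every tree so that it reads all remaining factors on reaching an impossible assignment. The resulting measure $\Pi$ has the same cost under $P$. It suffices to prove that $p_\Pi(y)\ge N_nw(y)$ for every $y$, since $\Pi/N_n$ is then a screen.

**Planting a rare candidate.** Fix $y$. Mark each candidate independently with probability $\varepsilon$, and replace the marked ones by $y$. The sampler does not see the marks, and it faces the instance $P^\varepsilon=(1-\varepsilon)P+\varepsilon\delta_y$.

Given all factor vectors, a candidate equal to $y$ is marked with probability $\varepsilon/P^\varepsilon(y)$. By exactness,
$$h_\varepsilon(y):=\frac{\Pr(\text{the output is marked})}{\varepsilon}=\frac{\widetilde P^\varepsilon_n(y)}{P^\varepsilon(y)}.$$
Applying (3) to $P^\varepsilon$ gives
$$\liminf_{\varepsilon\to0}h_\varepsilon(y)\ge N_nw(y). \tag{4}$$

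For finite $n\ge2$, the ratio $h_\varepsilon(y)$ is $n$ times the probability that candidate $1$ wins ExpBoN, given that it equals $y$. Winning requires $\log w(y)+E_1>\log w(X^2)$. Therefore
$$\limsup_{\varepsilon\to0}h_\varepsilon(y)\le n\,\mathbb E_P\min\{1,w(y)/w(X)\}. \tag{5}$$
For $n=\infty$, the right side can be replaced by $w(y)/Z$. Both bounds vanish as $w(y)\to0$.

**The output is read completely under $P$.** Suppose this fails with positive probability. Then there are indices $i,j,L$ and a support point $x$ such that, with some probability $q>0$, the run $R_i(x)$ touches at most $L$ candidates and returns candidate $i$ without reading its factor $j$.

Obtain $y$ from $x$ by changing that factor to $\delta$. On this event, $R_i(y)$ behaves identically. With probability $\varepsilon(1-\varepsilon)^{L-1}$, the only mark among the first $L$ candidates is at $i$. Thus $h_\varepsilon(y)\ge q(1-\varepsilon)^{L-1}$, which contradicts (5) for small $\delta$.

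**Verifying the screen condition.** Fix an arbitrary $y$. Let $G_i$ be the event that $i\le N$ and $\tau_i$ stops on $y$ at a possible, incomplete assignment. By construction,
$$p_\Pi(y)=\sum_i\Pr\big(\{i\le N\}\setminus G_i\big).$$

On $G_i$, the run $R_i(y)$ coincides with $R_i(x)$ for one of the finitely many support points $x$. Each $R_i(x)$ is distributed as the run under $P$ conditioned on $X^i=x$. It therefore halts and returns a completely read candidate almost surely. Consequently, almost surely on $G_i$, the run $R_i(y)$ touches a finite number $L_i$ of candidates and returns an index other than $i$.

Suppose the first mark is at $i$, an event of probability at most $\varepsilon$. A marked output requires $i\le N$. On $G_i$, it also requires a second mark among the first $L_i$ candidates. Hence
$$h_\varepsilon(y)\le p_\Pi(y)+\sum_i\mathbb E\Big[\mathbf 1_{G_i}\big(1-(1-\varepsilon)^{L_i}\big)\Big].$$
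Since $\sum_i\Pr(G_i)\le\mathbb EN<\infty$, the last sum tends to zero by dominated convergence. Together with (4), this gives $p_\Pi(y)\ge N_nw(y)$. ∎

### B Proof of Theorem 3.3

Put $u(t):=Q_1(t/c_2)$ and $v(t):=Q_2(t/c_1)$ for $0<t<c$.

**Lower bound.** For a screen $\Pi$, let $a$ and $b$ be the masses of trees that start with scorers $1$ and $2$, respectively. Let $f(s)\le a$ be the mass that starts with scorer $1$ and continues after reading $s$. Define $g(s)\le b$ likewise for scorer $2$.

Condition (1) says that $f(s)+g(s')\ge ss'$ for all $s,s'\in(0,1]$. Thus
$$\begin{aligned}
\mathbb E_P[c_\Pi]&=c_1a+c_2\mathbb Ef(X_1)+c_2b+c_1\mathbb Eg(X_2)\\
&\ge c_1f(1)+c_2\mathbb Ef(X_1)+c_2g(1)+c_1\mathbb Eg(X_2)\\
&=\int_0^c\big[f(u(t))+g(v(t))\big]dt\ \ge\ \int_0^cu(t)v(t)\,dt .
\end{aligned}$$

**Upper bound.** Fix the thresholds and put $q_j=F_j(\xi_j)$. The two orders have expected costs
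$$c_1+c_2(1-q_1)=\big|\{t:u(t)\ge\xi_1\}\big|,\qquad c_2+c_1(1-q_2)=\big|\{t:v(t)\ge\xi_2\}\big|,$$
where $|\cdot|$ denotes length. The ratio order selects the smaller cost. Both sets are final segments of $(0,c)$, so the smaller length is the length of their intersection. Averaging over the independent uniform thresholds gives $S(P)=\int_0^cuv$. Since $V(P)\le S(P)$, formula (2) follows.

**Calibration.** Choosing the smaller of two estimated costs loses at most the sum of the estimation errors. Here that sum is $c_2|\hat q_1-q_1|+c_1|\hat q_2-q_2|$. For fixed thresholds, $\mathbb E|\hat q_j-q_j|\le1/(2\sqrt m)$. ∎

### C Proofs for Section 3.3

We first record a consequence of (1).

**Lemma C.1.** *For a screen $\Pi$, a vector $x$ and a nonempty set $B$ of scorers, the trees that query some scorer in $B$ on input $x$ have mass at least $\prod_{j\notin B}x_j$.*

*Proof.* Obtain $y$ from $x$ by raising the factors in $B$ to one. A tree that reads all of $y$ behaves identically on $x$ until its first query in $B$. Apply (1) to $y$. ∎

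#### Proof of Theorem 3.4

We compare the two costs level by level, in the spirit of the histogram argument of Feige, Lovász, and Tetali (2004).

**The cost of SplitBoN.** Fix the thresholds. Put $q_j=F_j(\xi_j)$, $t_j=c_j/q_j$ and
$$g(t):=\prod_{j:\,t_j\le t}(1-q_j).$$
By independence, the expected spending on a scorer with finite $t_j$ is $t_j$ times the probability that it is the first to fail. The scorers with $t_j\le c$ therefore contribute $\int_0^c(g(t)-g(c))\,dt$. The others contribute at most $c\,g(c)$. Averaging over the thresholds gives
$$S(P)\le\int_0^cG(t)\,dt,\qquad G(t):=\prod_j\mathbb E\big[1-q_j\mathbf 1\{q_j\ge c_j/t\}\big]. \tag{6}$$

**A comparison candidate.** Fix $t\in(0,c)$ different from every $c_j$. We define a random vector $Y$ with independent factors.

If $c_j>t$, put $Y_j=1$. If $c_j<t$, put $\theta_j=1-c_j/t$ and let $Y_j$ be $Q_j$ evaluated at a uniform point of $(1-\theta_j,1)$. In the second case, $\Pr(X_j=s)\ge\theta_j\Pr(Y_j=s)$ for all $s$, and
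$$\mathbb EY_j=\Pr(Y_j\ge\xi_j)=\mathbb E\min\Big\{1,\frac{1-q_j}{\theta_j}\Big\}\ge\mathbb E\big[1-q_j\mathbf 1\{q_j\ge c_j/t\}\big].$$
Hence $\mathbb Ew(Y)\ge G(t)$.

**The cost of a screen.** A tree spends more than $t/2$ exactly when it reaches a node at which it has spent at most $t/2$ and its next query takes the total above $t/2$. The events of reaching different such nodes are disjoint.

The scorers already answered at such a node satisfy
$$\prod\theta_j\ge1-\sum c_j/t\ge\tfrac12 .$$
The node is therefore at least half as likely under $X$ as under $Y$. Every tree that reads all of $Y$ spends $c>t/2$. So for any screen $\Pi$,
$$\int\Pr\big(\mathrm{cost}(\tau,X)>t/2\big)\,d\Pi(\tau)\ge\tfrac12\mathbb E\,p_\Pi(Y)\ge\tfrac12G(t).$$
Integrating over $t\in(0,c)$ and using (6) gives $2\mathbb E_P[c_\Pi]\ge S(P)/2$. ∎

#### Proof of Theorem 3.5

**Upper bound under independence.** Put $p_j=1-\mathbb EX_j$ and $z(B)=\prod_{j\in B}(1-p_j)$. Fix a screen, and let $m_j$ be the expected mass of trees that query scorer $j$ under $P$. The screen costs $\sum_jc_jm_j$.

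On input $x$, trees of mass at least $w(x)$ query every scorer. Combining this with Lemma C.1 and taking expectations gives $m_j\ge Z$ and
$$\sum_{j\in B}(m_j-Z)\ge z(B^c)-Z\qquad\text{for every }B. \tag{7}$$
We claim that (7) implies
$$\sum_jp_jm_j\ge v_k(1-Z). \tag{8}$$

Order the scorers so that $p_1\le\dots\le p_k$, and put $Z_j=\prod_{i\le j}(1-p_i)$. On the sets $\{j,\dots,k\}$, equality in (7) holds for $m_i-Z=p_iZ_{i-1}$. Summation by parts therefore gives
$$\sum_jp_jm_j\ge\Phi(p_1,\dots,p_k):=Z\sum_jp_j+\sum_jp_j^2Z_{j-1}.$$

We prove $\Phi\ge v_k(1-Z)$ by induction. For $k=1$ it is an equality. For $k\ge2$, put $p=p_1$ and $D=1-\prod_{j\ge2}(1-p_j)$. Then
$$\begin{aligned}
\Phi&=p^2+p(1-p)(1-D)+(1-p)\Phi(p_2,\dots,p_k)\\
&\ge p^2+p(1-p)(1-D)+(1-p)v_{k-1}D .
\end{aligned}$$
The required lower bound is $v_k\big(p+(1-p)D\big)$. Both expressions are affine in $D\in[0,1]$, so it suffices to check the endpoints. At $D=0$ the inequality is $p\ge v_kp$. At $D=1$ it follows from
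$$p^2+(1-p)v_{k-1}=(p-v_{k-1}/2)^2+v_k. \tag{9}$$
This proves (8).

For a nonempty set $B$, the numbers $m_j/z(B^c)$ with $j\in B$ satisfy (7) for the scorers in $B$ alone. Since $v_k$ decreases with $k$, inequality (8) yields
$$\sum_{j\in B}p_jm_j\ge v_k\big(z(B^c)-Z\big). \tag{10}$$

Now run the cascade in increasing order of $c_j/p_j$. Scorers with $p_j=0$ come last, and each costs $c_jZ\le c_jm_j$. For the others, put $B_t=\{j:p_j>0,\ c_j/p_j>t\}$. The expected spending on scorer $j$ is $c_j/p_j$ times the probability that it is the first to fail. By (10), their total is
$$\int_0^\infty\big(z(B_t^c)-Z\big)dt\le\frac1{v_k}\int_0^\infty\sum_{j\in B_t}p_jm_j\,dt=\frac1{v_k}\sum_{j:\,p_j>0}c_jm_j .$$
Hence $C_{\rm casc}(P)\le V(P)/v_k\le S(P)/v_k$.

**A matching example.** Set $p_j=v_{k-j}/2$ for $j<k$ and $p_k=1-\varepsilon$, with $0<\varepsilon<1/2$. Let $c_j=p_j$, and let $P$ be the point mass at $x_j=1-p_j$. The prices increase with $j$, and $Z\to0$ as $\varepsilon\to0$.

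- In any order, the cost of a cascade telescopes to $1-Z$, which tends to $1$.
- A shared-noise rule with threshold $\xi$ must read a set $T$ with $z(T)\le\max\{\xi,Z\}$. This costs $\sum_{j\in T}p_j\ge1-\max\{\xi,Z\}$, and the mean of the right side tends to $1/2$.
- SplitBoN calls the cheapest failing scorer first, if there is one. Thus $S(P)=\sum_jp_j^2Z_{j-1}+Zc$, which tends to $v_k$ by repeated use of (9).

Since $V\le S$, all the stated suprema follow.

**Arbitrary dependence.** We show by induction that, for each screen $\Pi$, some cascade costs at most $\frac{k+1}2c_\Pi(x)$ on every $x$. The case $k=1$ follows from Lemma C.1.

Let $a_j$ be the mass of trees that start with scorer $j$. Then $\sum_ja_j\ge1$ and $0<A:=\sum_ja_jc_j\le c_\Pi(x)$. Some $j$ satisfies
$$c_j(1-ka_j/2)\le A/2.$$
Otherwise we would have $ka_j<2$ and $c_j>A/(2-ka_j)$ for every $j$. Since $a\mapsto a/(2-ka)$ is increasing and convex on $[0,2/k)$, this would give $A>A\sum_ja_j/(2-ka_j)\ge A$.

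Start the cascade with such a $j$. After reading $x_j$, supply that value to every tree for free and divide $\Pi$ by $x_j$. The result is a screen for the other $k-1$ scorers, with cost at most $(c_\Pi(x)-a_jc_j)/x_j$. The cascade continues with probability $x_j$. By induction, its total cost is at most
$$c_j+\frac k2\big(c_\Pi(x)-a_jc_j\big)\le\frac{k+1}2c_\Pi(x).\qquad∎$$

#### Proof of Theorem 3.6

**Upper bound.** Fix a screen $\Pi$ of mass $M$. Put $\delta=\sqrt{(\ln k)/k}$ and $L=\lceil\sqrt{k\ln k}\rceil$. Call a factor *low* if it is below $1-\delta$.

Consider the following split-noise rule. It reuses earlier answers, and stops at the first failed threshold or when everything has been read.

1. Read each factor whose threshold exceeds $1-\delta$.
2. Run $L$ epochs. In each epoch, run independent trees from $\Pi/M$ until one either reads all factors or finds a low factor not found by earlier trees.
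3. Read any remaining factors.

Fix $x$. Step 1 costs at most $k\delta$ in expectation. If the candidate survives it, every factor that is not low meets its threshold.

The sequence of trees and its division into epochs can be generated independently of the thresholds. Condition on the trees of the earlier epochs. Let $B$ be the set of low factors they have not found, and put $\alpha=\prod_{j\notin B}x_j$. The candidate is still alive with probability at most $\alpha$.

Each new tree ends the current epoch with probability at least $\alpha/M$. This follows from Lemma C.1, or from (1) if $B$ is empty. A tree has mean cost $c_\Pi(x)/M$, so by Wald's identity a full epoch has mean cost at most $c_\Pi(x)/\alpha$. Each epoch therefore contributes at most $c_\Pi(x)$ to the expected cost.

Reaching Step 3 requires at least $L$ low factors, selected independently of the thresholds, to pass. This has probability at most $(1-\delta)^L\le1/k$. The total expected cost is thus at most $k\delta+Lc_\Pi(x)+1$. Lemma C.1 gives $c_\Pi(x)\ge1$, and the upper bound follows.

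**The example.** We encode pointers in the factors, a device familiar from query separations such as that of Göös, Pitassi, and Watson (2015). Let $k=\ell^2$ be large, and put $\delta=(\ln k)/\ell$ and $\eta=k^{-3}$.

Divide the scorers into $\ell$ blocks of size $\ell$. Independently in each block, choose a uniform position $J$. The factor at that position is $1-\delta$, and all other factors in the block equal $1-J\eta$.

**A cheap screen.** Choose a uniform block and read its first factor. If the value is $1-J\eta$ for some $J\in\{2,\dots,\ell\}$, read position $J$. Let $z$ be the last value read. With probability $z^\ell$, read everything.

On an arbitrary input $y$, let $z_b$ be the value obtained when block $b$ is chosen. These values are factors of $y$ at distinct positions. By the AM–GM inequality,
$$p_\Pi(y)=\frac1\ell\sum_{b=1}^\ell z_b^\ell\ge\prod_bz_b\ge w(y).$$
So this is a screen. Under $P$ we always have $z=1-\delta$, and hence $V(P)\le2+k(1-\delta)^\ell\le3$.

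**The cost of split noise.** In each block, the number of thresholds above $1-\delta$ is binomial with mean $\ln k$. By Chernoff and union bounds, with probability $1-o(1)$, no block has more than $6\ln k$ such thresholds and no threshold exceeds $1-\ell\eta$.

Fix thresholds with these properties. Only the special position of a block can fail. Each block thus contains a failure with probability at most $q:=6(\ln k)/\ell$, independently of the other blocks.

A split-noise rule stops only after finding a failure or reading everything. However it chooses its blocks, it enters at least $i+1$ of them with probability at least $(1-q)^i$, for $0\le i<\ell$. Its expected cost is therefore at least
$$(1-o(1))\,\frac{1-(1-q)^\ell}{q}=(1-o(1))\frac{\sqrt k}{6\ln k}.\qquad∎$$
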